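# Temporal Conjunctive Query Answering with Persistent Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal conjunctive queries (TCQs) are answered over a sequence of fact bases and an atemporal ontology. The interpretations at different time points are linked by rigid names, which never change. Many properties, however, become true at some moment and then stay true. We call such names *persistent* and ask what it costs to allow them next to rigid concept and role names, under the usual semantics with a constant domain and infinite time.

For $\textit{DL-Lite}^{\mathcal H}_{krom}$, $\textit{DL-Lite}^{\mathcal H}_{bool}$, and the logics between $\mathcal{ALC}$ and $\mathcal{ALCHI}$, TCQ entailment remains decidable, but its combined complexity rises from 2-ExpTime-complete to hyper-Ackermannian ($\mathbf F_{\omega^\omega}$-complete). One persistent concept name next to rigid roles is enough for this. The data complexity stays coNP-complete. For $\textit{DL-Lite}^{\mathcal H}_{bool}$ ontologies in which no flexible role is included in a persistent or rigid one, the problem stays 2-ExpTime-complete. For the Horn fragments of *DL-Lite*, it stays PSpace-complete in combined complexity and ALogTime-complete in data complexity.

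## 1 Introduction

Ontologies supply the background knowledge that data leaves implicit. For medical records, the concept inclusion
$$\mathsf{NegAllergyTest}\sqcap\exists\mathsf{AllergyTo}\sqsubseteq\bot$$
says that a patient with a negative test has no allergy. If the records carry time stamps, they can be accessed by *temporal conjunctive queries* (TCQs), which are formulas of linear temporal logic (LTL) whose atoms are conjunctive queries (CQs) [3]. In this framework, every concept or role name is either *flexible*, and may change arbitrarily, or *rigid*, and may not change at all.

Borgwardt and Thost [9] motivate their study of TCQs with the above axiom and declare $\mathsf{AllergyTo}$ to be rigid. Now consider a patient who tested negative in 2011 and was found to be allergic in 2015. If the role is rigid, this record is inconsistent. If it is flexible, the record does not entail that the patient is allergic today. The intended reading is that an allergy can be acquired and is then kept. We call names with this behavior *persistent*. They also describe the lasting effects of events, as in the role inclusion
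$$\mathsf{VaccinatedWith}\sqsubseteq\mathsf{ExposedTo},$$
where the first role is flexible and the second is persistent.

We ask whether TCQ entailment stays decidable with persistent names, and at what cost. The known approach does not apply. With rigid names, the ontology only restricts *which* combinations of CQs occur after the end of the data, and their order and number are irrelevant. We show that with persistent names the ontology can use this order as an unbounded memory.

### 1.1 Related Work

TCQs were introduced by Baader, Borgwardt, and Lippmann [3, 4], building on $\mathcal{ALC}$-LTL [5]. The complexity of entailment with rigid names in the extended *DL-Lite* family was determined in [9], which is our starting point. Interval-rigid names, which stay true for a prescribed duration, are studied in [16].

Persistence has been considered for Horn ontologies. The closest work is the logic *TQL* of Artale, Kontchakov, Wolter, and Zakharyaschev [2]. It expresses persistent concepts and roles and admits first-order rewritings of negation-free queries. Our treatment of the Horn fragments uses monotonicity and boundedness arguments similar to theirs. Related extensions of $\mathcal{EL}$ appear in [8, 12]. We know of no decidability result for persistent names together with rigid roles and non-Horn ontologies such as those of $\mathcal{ALC}$. Persistence is expressible by $A\sqsubseteq\Box_FA$, but $\mathcal{ALC}$ with temporal operators on concepts and a rigid role is undecidable [13].

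Well-quasi-orders and lossy channel systems were applied to two-dimensional logics by Gabelaia, Kurucz, Wolter, and Zakharyaschev [11], and we use the same two tools. Their decidability results for temporal logics, and the recent ones in [1], rely on expanding domains and finite time. Here the domain is constant and time is infinite. Our types, which are sets of small CQs, follow Bienvenu, ten Cate, Lutz, and Wolter [7].

### 1.2 Contributions

Table 1 lists our results. HAck denotes the class $\mathbf F_{\omega^\omega}$ of hyper-Ackermannian problems [14]. Problems that are hard for it are not primitive recursive, and not even multiply recursive.

**Table 1.** Complexity of TCQ entailment with rigid concept and role names (see [9]) and with persistent names in addition (new, in bold). All entries are completeness results.

| | Combined, rigid | Combined, persistent | Data, rigid | Data, persistent |
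|---|---|---|---|---|
| $\textit{DL-Lite}_{core}$ to $\textit{DL-Lite}^{\mathcal H}_{horn}$ | PSpace | **PSpace** (Thm. 6.2) | ALogTime | **ALogTime** (Thm. 6.2) |
| $\textit{DL-Lite}_{krom}$, $\textit{DL-Lite}_{bool}$ | 2-ExpTime | **2-ExpTime** (Thm. 4.7) | coNP | **coNP** (Thm. 5.1) |
| $\textit{DL-Lite}^{\mathcal H}_{krom}$, $\textit{DL-Lite}^{\mathcal H}_{bool}$ | 2-ExpTime | **HAck** (Thms. 4.2, 4.4) | coNP | **coNP** (Thm. 5.1) |
| $\mathcal{ALC}$ to $\mathcal{ALCHI}$ | 2-ExpTime | **HAck** (Thms. 4.2, 4.4) | coNP | **coNP** (Thm. 5.1) |

Persistence thus separates logics that have the same complexity under rigid names. Within *DL-Lite*, the increase needs both non-Horn axioms and role inclusions like the one for $\mathsf{ExposedTo}$. All lower bounds other than HAck-hardness are inherited from the rigid case.

Section 2 fixes the setting, and Section 3 characterizes satisfiability. Sections 4 and 5 derive the combined and data complexity of the non-Horn logics. Section 6 covers the Horn fragments. Two proofs are deferred to the appendix.

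## 2 Preliminaries

### 2.1 *DL-Lite*

A *role* is a role name or its inverse. A *basic concept* is a concept name or has the form $\exists R$ for a role $R$. A $\textit{DL-Lite}^{\mathcal H}_{bool}$ ontology $\mathcal O$ is a finite set of *role inclusions* (RIs) $S\sqsubseteq R$ and *concept inclusions* (CIs)
$$B_1\sqcap\dots\sqcap B_m\sqsubseteq B_{m+1}\sqcup\dots\sqcup B_{m+k}$$
over basic concepts. The *horn* fragment requires $k\le1$, the *krom* fragment requires $m+k\le2$, and the *core* fragment requires both. The superscript $\mathcal H$ is dropped if RIs are disallowed. We write $\sqsubseteq^*$ for the closure of the RIs under inverses, reflexivity, and transitivity.

An *ABox* is a finite set of assertions $B(a)$, $R(a,b)$, and their negations. The semantics is the standard one with unique names. As in [9], all concept and role names of the input occur in $\mathcal O$. We only interpret the set $N$ consisting of the individual names of the input and one further name. Any others can be interpreted by copies of existing elements.

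### 2.2 Temporal Conjunctive Queries

**Definition 2.1 (Persistent Names).** Some concept and role names are declared *persistent*, and some of these are declared *rigid*. The remaining names are *flexible*. Inverse roles and concepts $\exists R$ have the status of their role name. A sequence $(\mathcal I_i)$ of interpretations over one domain is *admissible* if it interprets each individual name in the same way throughout, and $X^{\mathcal I_i}\subseteq X^{\mathcal I_{i+1}}$ holds for all $i$ and all persistent $X$, with equality if $X$ is rigid.

A *subsequence* of an infinite sequence always means an infinite one. Subsequences of admissible sequences are admissible.

A *temporal knowledge base* has the form $\mathcal K=\langle\mathcal O,(\mathcal A_i)_{0\le i\le n}\rangle$, and we set $\mathcal A_i:=\emptyset$ for $i>n$. A *model* of $\mathcal K$ is an admissible sequence $(\mathcal I_i)_{i\ge0}$ in which each $\mathcal I_i$ satisfies $\mathcal O$ and $\mathcal A_i$. A *TCQ* $\Phi$ is built from Boolean CQs by the Boolean connectives and the operators next, previous, until, and since. It is *satisfiable* w.r.t. $\mathcal K$ if it holds at time $n$ in some model, and *entailed* if it holds at time $n$ in all models. The two problems are complementary, so our proofs deal with satisfiability.

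TCQ satisfiability in $\mathcal{ALCHI}$, and hence in $\textit{DL-Lite}^{\mathcal H}_{bool}$, reduces in polynomial time to that in $\textit{DL-Lite}^{\mathcal H}_{krom}$ [9, Section 7]. One introduces names for all subconcepts and their complements, and replaces $A\sqsubseteq\exists R.B$ by
$$A\sqsubseteq\exists S,\qquad S\sqsubseteq R,\qquad\exists S^-\sqsubseteq B$$
for a fresh role name $S$. The remaining non-Krom CIs become negated CQs that must hold at all times. All fresh names are flexible and are interpreted separately at each time point. The reduction therefore remains correct with persistent names.

### 2.3 Automata and Bad Sequences

A *world* is a set of CQs of $\Phi$. The standard translation of LTL with past operators (see [17]) gives a Büchi automaton $\mathfrak B$ over worlds with a set of marked states. A sequence of worlds satisfies $\Phi$ at $n$ iff it has an accepting run whose state at position $n$ is marked. The number $b$ of states is at most exponential in $|\Phi|$. The states have polynomial size, and the transitions can be checked in polynomial time.

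A sequence $x_0,x_1,\dots$ of finite words is *bad* if no $x_k$ is a scattered subword of a later $x_l$. Bad sequences over a finite alphabet are finite by Higman's lemma. We need a quantitative version, in which $F_{h,\alpha}$ is the fast-growing hierarchy with base function $h$.

**Fact 2.2** ([15, Eq. (37), Lem. 5.1], [14, Cor. 4.3, Lem. 4.6]). *Fix a strictly increasing primitive recursive function $g$ with $g(y)>y$, and let $h(y)=y\cdot g(y)$. A bad sequence over $p\ge2$ letters with $|x_k|<g^k(m)$ for all $k$ has length at most $F_{h,\omega^\omega}(pm)$. If $p$ and $m$ are elementary in the input size, every problem decidable in time primitive recursive in this bound is in* HAck.

## 3 Characterizing Satisfiability in $\textit{DL-Lite}^{\mathcal H}_{bool}$

We decompose models into pieces that have few elements but extend over all time points. Let $C\subsetneq N$ be the set of individual names in $\Phi$. Let $w\ge2$ be minimal such that every CQ of $\Phi$ has fewer than $w$ variables. All interpretations below contain the names in $C$ as elements. Their other elements are called *proper*.

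### 3.1 Types and Tiles

**Definition 3.1 (Type).** Consider the CQs $\psi(x)$, not necessarily connected, that use names from $\mathcal O$ and $C$ and at most $w-1$ quantified variables from a fixed list. The free variable $x$ need not occur. A *type* is a set of such CQs, and its *global part* consists of those without $x$. The type of a proper element $d$ in $\mathcal J$ is $\{\psi\mid\mathcal J\models\psi(d)\}$. The *demands* of a type are those of its members that are CQs of $\Phi$ or have the form $\exists y.R(x,y)$ or $\exists y.R(c,y)$ with $c\in C$.

We assume that the variables of $\Phi$ come from the fixed list. The type of $d$ then determines the world, all facts over $C\cup\{d\}$, and the basic concepts of these elements.

**Lemma 3.2.** *Let $\mathcal J$ and $\mathcal J'$ have proper elements. Suppose that either their domains intersect in $C\cup\{d\}$ and the proper element $d$ has the same type in both, or their domains intersect in $C$ and their types have the same global part. Then all proper elements keep their types in $\mathcal J\cup\mathcal J'$.*

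*Proof.* By symmetry, it suffices to consider a match of $\psi(e)$ in the union for a proper element $e$ of $\mathcal J$. Let $Y$ be the set of variables mapped outside $\mathcal J$. Collect the atoms whose images do not hold in $\mathcal J$. They hold in $\mathcal J'$ and include all atoms with a variable from $Y$.

In these atoms, replace the variables mapped to $c\in C$ by $c$, and those mapped to $d$ by $x$. The resulting CQ has its quantified variables in $Y$. It belongs to the type of $d$ in $\mathcal J'$ in the first case, and to the global part in the second. It therefore has a match in $\mathcal J$. Redefining the original match on $Y$ accordingly shows $\mathcal J\models\psi(e)$. ∎

**Definition 3.3 (Tile).** A *labeled structure* is an interpretation with at least one proper element, together with a type (*label*) for each proper element. It is a *tile* if it has at most $w$ proper elements, satisfies the RIs of $\mathcal O$, and is an induced substructure of an interpretation $\mathcal J$ such that

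- the labels are the types in $\mathcal J$, and
- the CIs of $\mathcal O$ hold in $\mathcal J$ at all elements of the tile.

We call $\mathcal J$ a *certificate* of the tile. A labeled structure is *tiled* if each of its restrictions to $C$ and between $1$ and $w$ proper elements is a tile.

A certificate can be reduced to exponential size by keeping one match for each CQ in each label. Hence all tiles can be computed, up to isomorphism, in doubly exponential time.

### 3.2 Cores and Closed Sets

In an infinite admissible sequence of labeled structures, the *trace* of a proper element is the sequence of its labels. A *temporal tile* is such a sequence that consists of tiles.

**Definition 3.4 (Core, Closed Set).** A *core* is an admissible sequence $(\mathcal D_i)_{i\ge0}$ of tiled structures with domain $N$ such that

- $\mathcal D_i$ satisfies the positive and negative role assertions of $\mathcal A_i$,
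- the labels of $\mathcal D_i$ agree with the concept assertions of $\mathcal A_i$, and
- the sequence of worlds given by the labels satisfies $\Phi$ at $n$.

For a set $L$ of infinite sequences of types, let $G(L)$ be the set of those $\tau\in L$ with the following property. For every $i$ and every demand $\psi$ of $\tau_i$, there is a temporal tile $(\mathcal T_j)_{j\ge0}$ with all traces in $L$ that has an element $d$ with trace $\tau$ and $\mathcal T_i\models\psi(d)$. We call $L$ *closed* if $G(L)=L$.

**Lemma 3.5.** *$\Phi$ is satisfiable w.r.t. $\mathcal K$ iff there are a closed set $L$ and a core with all traces in $L$.*

*Proof.* (⇒) Label the proper elements of a model by their types, and let $L$ be the set of their traces. The restriction to $N$ is a core. For a demand $\psi$ of $d$ at time $i$, the required temporal tile is the restriction to $C$, $d$, and the image of a match of $\psi(d)$.

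(⇐) Start with the core. For every proper element $d$ created so far, every $i$, and every demand of its $i$-th label, attach a fresh copy of the temporal tile provided by $L$, overlapping in $C\cup\{d\}$. The facts on an overlap agree, because the trace of $d$ determines them. The limit $(\mathcal I_i)_{i\ge0}$ is therefore admissible, and the core and all attached tiles are induced substructures of it.

We claim that $\mathcal I_i\models\psi(d)$ implies that $\psi$ is in the $i$-th label of $d$, for every $\psi$ as in Definition 3.1. A match involves at most $w$ proper elements, including $d$. Each of them descends from a core element through a finite chain of attached tiles. The restriction of $\mathcal D_i$ to $C$ and these at most $w$ core elements is a tile. The match lies in the union of this tile and the $i$-th tiles of the chains.

These tiles can be listed so that each meets the union of the earlier ones in $C$ and one proper element. Replace them by certificates that are otherwise disjoint. By repeated use of Lemma 3.2, the labels are the types in the resulting union. This proves the claim.

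Conversely, all demands and all atoms $A(x)$, $A(c)$ in the labels are true by construction. So the basic concepts and the CQs of $\Phi$ hold exactly as the labels say. It follows that the CIs, the ABoxes, and $\Phi$ are satisfied. The RIs hold because every edge lies in a tile. ∎

Cores can be assumed to be periodic.

**Lemma 3.6.** *Let $L$ be closed under subsequences. If there is a core with all traces in $L$, then there is one of the form $uv^\omega$ with $|u|\le n+1+b$ and $1\le|v|\le b$.*

*Proof.* Fix a run of $\mathfrak B$ witnessing that the core satisfies $\Phi$ at $n$. There are only finitely many labeled structures over $N$. Hence there are positions $n<k<k'$ with the same accepting state such that every $\mathcal D_i$ with $i\ge k$ occurs infinitely often in the core.

By cutting out repetitions of states, shorten the segments $[n+1,k)$ and $[k,k')$ to length at most $b$, keeping the second one non-empty. Let $u$ be $\mathcal D_0\cdots\mathcal D_n$ followed by the first segment, and let $v$ be the second. Then $uv^\omega$ satisfies $\Phi$ at $n$. It is a subsequence of the given core, so it is admissible and its traces are in $L$. ∎

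We call cores of this form *small*.

## 4 Combined Complexity

### 4.1 The Upper Bound

It remains to compute the traces that may occur in a core. They depend only on $\mathcal O$ and $\Phi$.

**Lemma 4.1.** *There is a greatest closed set $L_\infty$, and it is closed under subsequences. A Büchi automaton for it can be computed from $\mathcal O$ and $\Phi$ within the resources of* HAck.

*Proof.* Let $L_0$ contain all infinite sequences of types, and let $L_{k+1}:=G(L_k)\subseteq L_k$. Since $G$ is monotone, every closed set is contained in every $L_k$.

If $L$ is closed under subsequences, then so is $G(L)$. Indeed, let $\tau'$ be a subsequence of $\tau\in G(L)$. A demand of $\tau'$ is a demand of $\tau$ at one of the retained positions. We take its temporal tile and retain the same positions there. By induction, all $L_k$ are closed under subsequences.

From an automaton for $L$, one for $G(L)$ can be computed in elementary time. For each $\psi$, consider the traces with one distinguished position at which $\psi$ is met by a temporal tile as in Definition 3.4. They are recognized by an automaton that guesses the tiles, checks admissibility on consecutive ones, and runs at most $w$ copies of the given automaton. The quantification over all positions takes a projection and two complementations. We compute the automata for $L_0,L_1,\dots$ until two consecutive ones are equivalent.

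As long as $L_k\ne L_{k+1}$, choose $u_kv_k^\omega\in L_k\setminus L_{k+1}$ with $|u_k|$ elementary in the sizes of the two automata. Let $x_k$ be $u_k$ followed by a new letter that names the set of types occurring in $v_k$.

The sequence $x_0,x_1,\dots$ is bad. Otherwise, for some $k<l$, the word $u_k$ is a scattered subword of $u_l$, and $v_k$ and $v_l$ contain the same types. Then $u_kv_k^\omega$ is a subsequence of $u_lv_l^\omega\in L_l\subseteq L_{k+1}$, a contradiction.

The alphabet has elementary size. Moreover, $|x_k|<g^k(m)$ for a fixed elementary function $g$ and some $m$ that is elementary in $|\mathcal O|+|\Phi|$. Fact 2.2 thus bounds the number of rounds, and the running time is primitive recursive in that bound. The last set is closed and contains all closed sets. ∎

By Lemmas 3.5 and 3.6, it suffices to enumerate the small cores and test their traces for membership in $L_\infty$. Together with the reduction from Section 2.2, this gives decidability.

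**Theorem 4.2.** *TCQ entailment in $\textit{DL-Lite}^{\mathcal H}_{bool}$ and $\mathcal{ALCHI}$ with persistent and rigid names is in* HAck *in combined complexity.*

### 4.2 The Lower Bound

A *lossy channel system* has a finite set $Q$ of states, a finite alphabet $\Sigma$, and transitions $(q,!a,q')$ and $(q,?a,q')$. These write $a$ at the left end of a word and read $a$ from its right end, respectively. Letters may be lost at any time. It is HAck-hard to decide whether a state $q_f$ is reachable from $(q_0,\varepsilon)$ [10, 14].

We use the following *greedy* steps, in which letters are lost only when necessary:
$$(q,u)\to(q',au)\ \text{ for }(q,!a,q'),\qquad (q,uav)\to(q',u)\ \text{ for }(q,?a,q')\text{, where } v\text{ contains no }a.$$
They reach the same states. Every greedy step is a lossy computation. Conversely, by induction on computations, for every reachable $(q,u)$ some $(q,u')$ is greedily reachable such that $u$ is a scattered subword of $u'$.

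We store a configuration in the trace of one element, with the letters at even time points and the state before them. A new letter is written by moving back in time. We use

- flexible concept names $\mathsf{Even}$, $\mathsf{Odd}$, and $\mathsf{Msg}_a$, and a flexible role name $U$;
- persistent role names $R$ and $R_a$; and
- concepts $\mathsf{St}_s$, $\mathsf{Has}_a$, and $\mathsf{Keep}_a$ that abbreviate the *negations* of persistent concept names.

Here $a\in\Sigma$, and $s$ is a state or a write transition. If one of the concepts in the last item holds at some time, it holds at all earlier times. The $\mathcal{ALC}$ ontology $\mathcal O$ contains the following axioms for all $a,a'\in\Sigma$:

1. $\mathsf{Odd}\equiv\neg\mathsf{Even}$, $\ \top\sqsubseteq\exists U.\mathsf{St}_{q_0}$, and $\mathsf{St}_{q_f}\sqsubseteq\bot$.
2. $\mathsf{Msg}_a\sqsubseteq\mathsf{Has}_a$ and $\mathsf{Has}_a\sqcap\mathsf{Odd}\sqsubseteq\mathsf{Keep}_a$.
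3. $\mathsf{Msg}_{a'}\sqsubseteq\forall R.\mathsf{Msg}_{a'}$ and $\mathsf{Msg}_{a'}\sqcap\mathsf{Keep}_a\sqsubseteq\forall R_a.\mathsf{Msg}_{a'}$.
4. $\mathsf{St}_q\sqcap\mathsf{Even}\sqsubseteq\exists R.(\mathsf{Msg}_a\sqcap\mathsf{St}_\delta)$ and $\mathsf{St}_\delta\sqcap\mathsf{Odd}\sqsubseteq\exists R.\mathsf{St}_{q'}$, for each transition $\delta=(q,!a,q')$.
5. $\mathsf{St}_q\sqcap\mathsf{Has}_a\sqsubseteq\exists R_a.\mathsf{St}_{q'}$, for each transition $(q,?a,q')$.

Let $\mathcal K$ consist of $\mathcal O$ and one empty ABox, and let
$$\Phi_0:=\Diamond_F\Box_F\,\exists x.\mathsf{Even}(x)\ \lor\ \Diamond_F\Box_F\,\exists x.\mathsf{Odd}(x).$$

**Lemma 4.3.** *$\mathcal K$ entails $\Phi_0$ iff $q_f$ is reachable. This also holds if $R$ and all $R_a$ are rigid.*

*Proof.* (⇐) Let $q_f$ be reachable in $\ell$ greedy steps, and assume that some model violates $\Phi_0$. Then each of $\mathsf{Even}$ and $\mathsf{Odd}$ is empty infinitely often. After passing to a subsequence, $\mathsf{Even}$ is the whole domain at even times and empty at odd times.

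We say that $(d,t)$ *carries* $(q,a_1\cdots a_k)$ if $t$ is odd, $d$ satisfies $\mathsf{St}_q$ at $t$, and there are even times $t_j$ with $t<t_1<\dots<t_k$ at which $d$ satisfies $\mathsf{Msg}_{a_j}$. By (1), some $(d,2\ell+1)$ carries $(q_0,\varepsilon)$. We now follow the computation.

Consider a step with $\delta=(q,!a,q')$, where $t\ge3$. The element $d$ satisfies $\mathsf{St}_q\sqcap\mathsf{Even}$ at $t-1$. By (4), it then has an $R$-successor $e$ in $\mathsf{Msg}_a\sqcap\mathsf{St}_\delta$. Likewise, $e$ satisfies $\mathsf{St}_\delta\sqcap\mathsf{Odd}$ at $t-2$, and then has an $R$-successor $e'$ in $\mathsf{St}_{q'}$. Both edges persist, so (3) copies all letters. Hence $(e',t-2)$ carries $(q',aa_1\cdots a_k)$.

Consider a step with $(q,?a,q')$, and let $a_r$ be the last occurrence of $a$. By (2), $d$ satisfies $\mathsf{Has}_a$ up to time $t_r$ and $\mathsf{Keep}_a$ up to time $t_r-1$. By (5), it has an $R_a$-successor $e$ in $\mathsf{St}_{q'}$ at time $t$. This edge persists, so $(e,t)$ carries $(q',a_1\cdots a_{r-1})$ by (3).

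Each step decreases $t$ by at most $2$, so all $\ell$ steps can be followed. This contradicts $\mathsf{St}_{q_f}\sqsubseteq\bot$.

(⇒) Let $q_f$ be unreachable. We build a model of $\neg\Phi_0$ in which all roles are rigid. For a finite partial map $\lambda$ from the even numbers to $\Sigma$, let $\bar\lambda$ be the word of its values, in the order of their positions. Let $\lambda|_a$ be its restriction to the positions before the last $a$, which is empty if there is no $a$. The domain consists of the triples $(s,t,\lambda)$ with $t\ge0$ such that either

- $s\in Q$, $(s,\bar\lambda)$ is greedily reachable, and all positions of $\lambda$ are $>t$; or
- $s=(q,!a,q')$, $(q',\bar\lambda)$ is greedily reachable, and all positions of $\lambda$ are $\ge t$.

At time $i$, the element $(s,t,\lambda)$ satisfies

- $\mathsf{Even}$ or $\mathsf{Odd}$, according to the parity of $i$;
- $\mathsf{St}_{s'}$ iff $s'=s$ and $i\le t$;
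- $\mathsf{Msg}_a$ iff $\lambda(i)=a$;
- $\mathsf{Has}_a$ iff $\lambda(j)=a$ for some $j\ge i$; and
- $\mathsf{Keep}_a$ iff $\lambda(j)=a$ for some $j>i$.

The role $U$ contains all pairs. An element with map $\lambda$ is related to one with map $\lambda'$ by $R$ iff $\lambda\subseteq\lambda'$, and by $R_a$ iff $\lambda|_a\subseteq\lambda'$.

This sequence is admissible, violates $\Phi_0$, and satisfies (2) and (3). For (1), the element $(q_0,i,\emptyset)$ satisfies $\mathsf{St}_{q_0}$ at time $i$, and no element has the state $q_f$. If the two CIs in (4) or the CI in (5) apply to $(s,t,\lambda)$ at time $i$, then $i\le t$, and the required successors are
$$(\delta,i,\lambda\cup\{i\mapsto a\}),\qquad(q',i,\lambda),\qquad(q',i,\lambda|_a),$$
respectively. All three are in the domain. For the second one, note that $i$ is odd and hence is not a position of $\lambda$. ∎

**Theorem 4.4.** *TCQ entailment in $\mathcal{ALC}$ and in $\textit{DL-Lite}^{\mathcal H}_{krom}$ is* HAck*-hard in combined complexity, even with a single empty ABox, under either of the following restrictions:*

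*(a) there are persistent concept and role names, but no rigid ones;*

*(b) there are rigid role names and one persistent concept name, and all other names are flexible.*

*For $\mathcal{ALC}$, this holds for the fixed TCQ $\Phi_0$.*

*Proof.* By Section 2.2, it suffices to consider $\mathcal{ALC}$. Lemma 4.3 gives (a).

For (b), make $R$ and all $R_a$ rigid, and take a fresh persistent concept name $Y$. Make every other persistent concept name $A$ flexible, and add the CIs
$$\top\sqsubseteq\exists R_A.\top,\qquad A\sqsubseteq\forall R_A.Y,\qquad\neg A\sqsubseteq\forall R_A.\neg Y$$
with a fresh rigid role name $R_A$. They force $A$ to behave persistently.

Conversely, extend the model from the proof of Lemma 4.3 by elements $e_t$, $t\in\mathbb N\cup\{\infty\}$, where $e_t$ satisfies $Y$ from time $t$ on. They satisfy none of the concepts $\mathsf{St}_s$, $\mathsf{Msg}_a$, $\mathsf{Has}_a$, $\mathsf{Keep}_a$, and $U$, $\mathsf{Even}$, $\mathsf{Odd}$ are defined as before. Relate every element by $R_A$ to $e_t$, where $t$ is the first time at which it satisfies $A$, or $\infty$ if there is none. This satisfies all CIs. ∎

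### 4.3 Ontologies Without Recording Role Inclusions

We call an RI $S\sqsubseteq R$ *recording* if $S$ is flexible and $R$ is persistent (possibly rigid). Translating (4) and (5) into *DL-Lite* produces such RIs, and we show that this cannot be avoided. Without them, a successor for a flexible role needs to be linked to its parent at one time point only. A successor for a persistent role serves all later time points at once. So an element never has to remember more than one time point.

Fix a small core $uv^\omega$. Divide time into a *prefix* of length $|u|$, followed by *blocks* of length $|v|$.

**Definition 4.5 (Profile).** A *tile profile* is a quadruple $\theta=(\theta_0,\theta_-,\theta_*,\theta_+)$ of words of tiles over one domain such that

- $\theta_0$ has the length and the global parts of $u$, and the other three words have those of $v$; and
- $\theta_0\theta_-\theta_-\theta_*\theta_+\theta_+$ is admissible.

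It yields the temporal tiles $\theta^{(k)}:=\theta_0\theta_-^k\theta_*\theta_+^\omega$, $k\ge0$. The labels of a proper element of $\theta$ form a *profile* $\pi=(\pi_0,\pi_-,\pi_*,\pi_+)$, which yields traces $\pi^{(k)}$ in the same way. The *central copy* of a position in the first component is that position itself. For any other position, it is the position with the same offset in the third component.

A set $\Pi$ of profiles is *stable* if the following holds for every $\pi\in\Pi$, every position of $\pi$, and every demand $\psi$ of the type $t$ at that position. There is a tile profile, with all its profiles in $\Pi$, that has an element $d$ such that

- **(P1)** if $\psi=\exists y.R(x,y)$ with $R$ persistent, then $d$ has profile $\pi$, and the tile at that position satisfies $\psi(d)$;
- **(P2)** otherwise, the tile at the central copy of that position labels $d$ by $t$ and satisfies $\psi(d)$.

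A core element with trace $\alpha\beta^\omega$, where $|\alpha|=|u|$ and $|\beta|=|v|$, has the profile $(\alpha,\beta,\beta,\beta)$. The next lemma is proved in Appendix A.

**Lemma 4.6.** *If $\mathcal O$ has no recording RIs, then $\Phi$ is satisfiable w.r.t. $\mathcal K$ iff there is a small core whose profiles belong to a stable set.*

Small cores and tile profiles are words of exponential length over alphabets of doubly exponential size, so there are doubly exponentially many of them. For each small core, we compute the greatest stable set by repeatedly deleting profiles that violate Definition 4.5. The matching lower bound holds already for $\textit{DL-Lite}_{krom}$ with rigid names [9, Section 7.2].

**Theorem 4.7.** *For $\textit{DL-Lite}^{\mathcal H}_{bool}$ ontologies without recording RIs, TCQ entailment with persistent and rigid names is* 2-ExpTime*-complete in combined complexity. The same holds for $\textit{DL-Lite}_{krom}$ and $\textit{DL-Lite}_{bool}$.*

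## 5 Data Complexity

The expensive step of Section 4.1 does not involve the ABoxes. This lets us extend the coNP bound of [9] to persistent names.

**Theorem 5.1.** *TCQ entailment in $\textit{DL-Lite}^{\mathcal H}_{bool}$ and $\mathcal{ALCHI}$ with persistent and rigid names is in* coNP *in data complexity.*

*Proof.* The reduction from Section 2.2 leaves the ABoxes unchanged, so we consider $\textit{DL-Lite}^{\mathcal H}_{bool}$. For fixed $\mathcal O$ and $\Phi$, the number $w$, the tiles, $\mathfrak B$, and the automaton for $L_\infty$ are fixed. We guess a small core $uv^\omega$, which is given by $n+O(1)$ labeled structures over $N$.

Whether a structure is tiled depends on $O(|N|^w)$ restrictions. Admissibility can be checked on $uvv$, and the ABoxes are checked directly. What remains are polynomially many tests of fixed automata on ultimately periodic words. By Lemmas 3.5, 3.6, and 4.1, satisfiability is in NP. ∎

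## 6 TCQ Entailment in the Horn Fragment

Now let $\mathcal O$ be a $\textit{DL-Lite}^{\mathcal H}_{horn}$ ontology. An *event* is a CQ of $\Phi$ or an assertion $B(c)$ with $c\in C$. A sequence $(W_i)_{i\ge0}$ of sets of events is *realizable* if some model of $\mathcal K$ satisfies exactly the events in $W_i$ at each time $i$. We look for a realizable sequence that satisfies $\Phi$ at $n$.

Let $\mathit{Bad}_j$ be the disjunction of

- the events outside $W_j$,
- the assertions whose negations are in $\mathcal A_j$, and
- the CQs $\exists x.B_1(x)\land\dots\land B_m(x)$ for all CIs $B_1\sqcap\dots\sqcap B_m\sqsubseteq\bot$ in $\mathcal O$.

We use canonical models over a set $T$ of time points. They start from positive assertions placed at points of $T$. An event is placed at time $t$ by replacing its variables with fresh names. For a set $Z$ of basic concepts, let $\mathrm{cl}(Z)$ be its closure under the CIs without $\bot$ and under $\exists S\sqsubseteq\exists R$ for $S\sqsubseteq^*R$.

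A name $a$ has the *seed* $(B,t)$ if $B(a)$ is placed at $t$, or if $B=\exists R$ and an assertion placed at $t$ gives $a$ an $R$-successor. The concepts of an element are obtained by closing its seeds under $\mathrm{cl}$ at each time point, and under persistence and rigidity. Whenever $d$ satisfies $\exists R$ at $t$, it gets a *child* $d\cdot(R,t)$ with the single seed $(\exists R^-,t)$, and an $R$-edge to this child at $t$. All edges are closed under the RIs, persistence, and rigidity. As usual, the result satisfies the RIs and the CIs without $\bot$. It maps homomorphically into every admissible sequence that satisfies these axioms and the placed assertions and events.

Let $\mathfrak U$ be the canonical model over $\mathbb N$ for the positive assertions of all $\mathcal A_i$ and the events of all $W_i$. Then $(W_i)$ is realizable iff there is no $j$ such that $\mathfrak U$ satisfies $\mathit{Bad}_j$ at $j$.

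Let $T_0$ be a finite set that contains the time of the first occurrence of every event that occurs. Let $\mathfrak U_j$ be the canonical model over $[0,n]\cup T_0\cup\{j\}$ for the positive assertions of all $\mathcal A_i$ and the events of those $W_i$ with $i\in T_0\cup\{j\}$. The next lemma is proved in Appendix B.

**Lemma 6.1.** *$(W_i)_{i\ge0}$ is realizable iff there is no $j$ such that $\mathfrak U_j$ satisfies $\mathit{Bad}_j$ at time $j$.*

**Theorem 6.2.** *TCQ entailment in $\textit{DL-Lite}^{\mathcal H}_{horn}$ with persistent and rigid names is in* PSpace *in combined complexity and in* ALogTime *in data complexity.*

*Proof.* We guess the sequence $(W_t)_{t\in T_0}$, whose length is at most the number of events, and the positions of those points of $T_0$ that are $\le n$. The test for $j$ in Lemma 6.1 then depends only on $W_j$ and on the position of $j$ relative to $[0,n]\cup T_0$.

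This test is an entailment problem for a union of CQs over an atemporal $\textit{DL-Lite}^{\mathcal H}_{horn}$ knowledge base of polynomial size. Take one copy of each name for each time point of $\mathfrak U_j$, and express persistence and rigidity by inclusions between the copies. The problem is in NP (see [9, Section 4]).

Extend the states of $\mathfrak B$ by $\min(j,n+1)$ and the number of points of $T_0$ passed so far. In each step, the automaton guesses $W_j$ and whether $j$ is the next point of $T_0$, in agreement with the initial guess. It checks that every event in $W_j$ occurs at a point of $T_0$ that is $\le j$, and performs the test for $j$. It accepts only after all points of $T_0$ have been passed. Its emptiness can be decided in polynomial space.

Now fix $\mathcal O$ and $\Phi$, and let $r$ be the number of basic concepts. We claim that a concept of a name at a time $t$ always follows from boundedly many of its seeds. To see this, compute the closure in at most $r+1$ rounds. Each round assumes the rigid concepts found so far at all times, and propagates only forward in time. A concept derived at $t$ in a round follows from these assumptions, the seeds at $t$, and the seeds at the at most $r$ time points where a persistent concept first appears. There are at most $r$ seeds per time point and at most $r$ rigid concepts, which proves the claim.

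It follows that a match of $\mathit{Bad}_j$ depends on boundedly many assertions of the input. Whether given assertions yield a match depends only on their concept and role names, the equalities among their individual names and those in $C$, and the order of their time points relative to each other, $T_0$, and $j$. Further time points are irrelevant, since they can be filled by repeating an interpretation. So each test is expressed by a first-order formula over the data and the order of time. Its parameters are the constantly many points of $T_0\cup\{j\}$ that are $\le n$.

For each choice of the positions of $T_0$, we have to run a fixed automaton on a first-order definable word of length $n+1$. Constantly many further first-order formulas determine from which states the run can be continued to an accepting one. ALogTime contains the regular languages and is closed under first-order reductions, first-order quantification, and complement [6]. The bound follows. ∎

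## 7 Conclusions

Persistent names can be added to TCQs without losing decidability for any logic in Table 1, and without changing the data complexity. The reason is that time points can still be deleted from a model, although they can no longer be permuted. In combined complexity, their cost within *DL-Lite* comes from the combination of non-Horn axioms with recording role inclusions. With both, entailment is HAck-complete. Without one of them, the known bounds for rigid names continue to hold.

We have not determined the exact combined complexity for Horn logics with qualified existential restrictions, such as $\mathcal{EL}$ and $\mathcal{ELI}$. Theorem 4.2 applies to them, but our lower bound uses the complements of persistent concept names.

## Appendix A: Proofs for Section 4

*Proof of Lemma 4.6.* (⇒) By Lemmas 3.5, 3.6, and 4.1, there is a small core with all traces in $L_\infty$. Its profiles belong to
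$$\Pi:=\{\pi\mid\pi^{(k)}\in L_\infty\text{ for all }k\ge0\}.$$
We show that $\Pi$ is stable. Fix $\pi\in\Pi$, a position, and a demand $\psi$ at that position. For every $k\ge1$, we select a copy $i$ of this position in $\pi^{(k+1)}$, and one block, called the *center*:

- In case (P1), $i$ is the first copy, and the center is the block $\pi_*$.
- In case (P2) with a position in $\pi_0$ or $\pi_*$, $i$ is the only copy, and the center is the block $\pi_*$.
- In case (P2) with a position in $\pi_-$ or $\pi_+$, $i$ is the last or the first copy, respectively, and the center is the block containing $i$.

The first $k$ blocks are copies of $\pi_-$ and precede the center. Since $L_\infty$ is closed, there is a temporal tile with all traces in $L_\infty$ in which an element $d$ has the trace $\pi^{(k+1)}$ and satisfies $\psi$ at $i$. We take its proper elements from a fixed set of size $w$.

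From this temporal tile, keep the prefix, a largest family of equal blocks among the first $k$, the center, and infinitely many equal blocks after the center. This gives a subsequence $\theta_0\theta_-^{k'}\theta_*\theta_+^\omega$, where $k'$ tends to infinity with $k$. There are only finitely many possibilities for $\theta$ and $d$, so one of them arises for infinitely many $k$. This $\theta$ is a tile profile. All its profiles are in $\Pi$, because $L_\infty$ is closed under subsequences.

In case (P1), $d$ has the profile $\pi$. Its $R$-successor persists from the first copy of the position on, so it is present in the copy that was kept. In case (P2), the time point $i$ has become the central copy, as required.

(⇐) Let $\Pi$ be stable. By Lemma 3.5, it suffices to show that $L:=\{\pi^{(k)}\mid\pi\in\Pi,\ k\ge0\}$ is closed. Consider $\tau=\pi^{(k)}$, a time point $i$, and a demand $\psi$ of $\tau_i$. Let $\theta$ and $d$ be given by Definition 4.5. In case (P1), $\theta^{(k)}$ is the required temporal tile.

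In case (P2), choose $k'$ such that the central copy lies at time $i$ in $\theta^{(k')}$. Then $d$ has the label $\tau_i$ at $i$, but its trace may differ from $\tau$. Since $\pi$ is a profile, there is also a temporal tile whose only proper element is a fresh element $d'$ with trace $\tau$. At each time point, take certificates of both tiles that overlap only in $C$. Their global parts agree, so all types are preserved in their union by Lemma 3.2.

If $x$ does not occur in $\psi$, then $\psi(d')$ already holds at $i$. Otherwise, $\psi=\exists y.R(x,y)$ with $R$ flexible, and $d$ has an $R$-successor $e$ in the $i$-th tile of $\theta^{(k')}$. At time $i$ only, add the edges $S(d',e)$ for all $S$ with $R\sqsubseteq^*S$. All these roles are flexible, because there are no recording RIs.

The new edges do not change any type. Indeed, identifying $d'$ with $d$ maps the resulting interpretation homomorphically to the union of the two certificates overlapping in $C\cup\{d\}$. There, all types are preserved by Lemma 3.2.

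Finally, restrict these interpretations to $C$, $d'$, and the at most $w-1$ elements of $\theta$ that match the quantified variables of $\psi$ at $i$. This is a temporal tile with all traces in $L$, in which $d'$ has the trace $\tau$ and satisfies $\psi$ at $i$. ∎

## Appendix B: Proofs for Section 6

*Proof of Lemma 6.1.* (⇒) Each $\mathfrak U_j$ is contained in $\mathfrak U$.

(⇐) We first show that $c\in C$ satisfies $B$ at $j$ in $\mathfrak U$ only if $B(c)\in W_j$. It suffices to check that $\{(B,j)\mid B(c)\in W_j\}$ contains the seeds of $c$ and is closed. In each of the following cases, $B(c)$ holds at $j$ in $\mathfrak U_j$, and hence belongs to $W_j$ by assumption:

- $(B,j)$ is a seed of $c$;
- $B\in\mathrm{cl}(\{B'\mid B'(c)\in W_j\})$;
- $B(c)\in W_t$, where $B$ is rigid, or $B$ is persistent and $t\le j$.

The last case uses that the first occurrence of $B(c)$ lies in $T_0$.

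Now fix $j$. We map the $j$-th interpretation of $\mathfrak U$ homomorphically into that of $\mathfrak U_j$, fixing $N$. This shows that $\mathfrak U$ does not satisfy $\mathit{Bad}_j$ at $j$.

Let the *rank* $\mathrm{rk}(t)$ be $0$ if $t>j$, $1$ if $t<j$, and $2$ if $t=j$. Consider an element whose seeds all lie at one time $t$, that is, a fresh name or a child. Let $Z$ be the closure of its seed concepts. Let $Z^>$ and $Z^<$ be the closures of the persistent and the rigid members of $Z$, respectively. The element satisfies exactly $Z^<$ before $t$, $Z$ at $t$, and $Z^>$ after $t$, and we have $Z^<\subseteq Z^>\subseteq Z$. So its concepts at time $j$ depend only on $Z$ and $\mathrm{rk}(t)$, and they grow with the rank. The same holds for the roles derived from an edge created at $t$.

*Claim.* Let $d$ in $\mathfrak U$ and $d^*$ in $\mathfrak U_j$ be such elements with the same seed concepts, at times $t$ and $t^*$ with $\mathrm{rk}(t)\le\mathrm{rk}(t^*)$. Then for every child $d\cdot(R,s)$ there is a child $d^*\cdot(R,s^*)$ with $\mathrm{rk}(s)\le\mathrm{rk}(s^*)$.

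We have $\exists R\in Z$, so $s^*:=t^*$ works if $\mathrm{rk}(s)\le\mathrm{rk}(t^*)$. Otherwise $s\ne t$, $s\le j$, and $t^*\ne j$, and we take $s^*:=j$. If $t^*<j$, this child exists because $s\ne t$ implies $\exists R\in Z^>$. If $t^*>j$, then $t>j\ge s$, so $\exists R\in Z^<$ and the child exists as well. This proves the claim.

For an event in $W_t$, let $t^*:=j$ if $t=j$, and otherwise let $t^*$ be the time of its first occurrence. Then $t^*\in T_0\cup\{j\}$ and $\mathrm{rk}(t)\le\mathrm{rk}(t^*)$. We define the mapping as follows.

- The fresh names of an event at $t$ are mapped to those of the same event at $t^*$.
- A name $c\in C$ has all its concepts at time $j$ also in $\mathfrak U_j$, by the first part of the proof. For a child $c\cdot(R,t)$, the event $\exists R(c)$ is in $W_t$, and we map the child to $c\cdot(R,t^*)$.
- A name $a\in N\setminus C$ has the same seeds in both models, all within $[0,n]$. After $n$, it satisfies exactly the closure of the persistent concepts that it has at $n$, which is a subset of its concepts at $n$. Hence it has the same concepts in both models at all their common time points. We map $a\cdot(R,t)$ to itself if $t$ is a time point of $\mathfrak U_j$, and to $a\cdot(R,n)$ otherwise. In the second case $t>n$ and $t\ne j$, so $\mathrm{rk}(t)\le\mathrm{rk}(n)$.

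The claim extends this mapping to all descendants. Edges from the ABoxes are present in both models, and no rank decreases. Therefore all concept and role memberships at time $j$ are preserved. ∎
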